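# Exploration without Optimisation in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that partial monitoring with finitely many actions reduces to the multi-armed bandit. Two bandit algorithms each propose an action. A table prepared in advance turns the proposals into an action to play, and the signal into a loss for each algorithm. In every game, with arbitrary outcomes and signals, this scheme attains the minimax regret up to a factor independent of the horizon and the signals. For non-degenerate locally observable games with $k$ actions and $m$ signals per action, the table is found by linear programming and multiplies the regret of any bandit algorithm by at most $8mk$. It also gives a closed-form replacement for the convex programme in exploration by optimisation. Finally, we characterise the infinite-outcome games whose regret is $O(\sqrt n)$.

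## 1 Introduction

A partial monitoring game has actions $[k]=\{1,\dots,k\}$, outcomes $\mathcal X$ and signals $\Sigma$. Each action $a$ has a known loss function $\ell_a:\mathcal X\to[0,1]$ and a known signal function $\Phi_a:\mathcal X\to\Sigma$. The sets $\mathcal X$ and $\Sigma$ may be infinite, and $k\ge2$. An adversary fixes $x_1,\dots,x_n\in\mathcal X$. In round $t$ the learner plays $A_t$ and sees only $\sigma_t=\Phi_{A_t}(x_t)$. The regret and minimax regret are
$$\mathfrak R_n=\max_{a\in[k]}\sum_{t=1}^n\big(\ell_{A_t}(x_t)-\ell_a(x_t)\big),\qquad \mathfrak R_n^*=\inf_{\text{policies}}\ \sup_{(x_t)}\ \mathbb E[\mathfrak R_n].$$

Exploration by optimisation [Lattimore and Szepesvári, 2019c] takes the distribution $q$ proposed by exponential weights and solves a convex programme for a sampling distribution and a loss estimator. The programme changes with $q$, so it is solved again in every round. We ask how much of this work could have been done before the game begins.

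The answer is that all of it can. The learner only has to decide in advance how to settle a disagreement between two proposed actions. Everything else can be left to two bandit algorithms that know nothing about the game. Our main result is that, in every game, a learner of this form satisfies
$$\mathbb E[\mathfrak R_n]\le C_\ell\,\mathfrak R_n^*, \tag{1}$$
where $C_\ell$ depends only on the loss functions. For non-degenerate locally observable games with at most $m$ signals per action, one table serves every horizon and every bandit algorithm, and
$$\mathbb E[\mathfrak R_n]\le 8mk\times(\text{regret of the bandit algorithm}). \tag{2}$$
Averaging this table over two draws from $q$ gives an explicit feasible point for the convex programme, with regret at most $9mk\sqrt{n\log k}$.

**Related work.** Antos et al. [2011] showed that non-trivial finite games with two actions are bandit games in disguise. We know of no general reduction to bandits for more actions. Algorithms for locally observable games either couple purpose-built local learners through a stationary distribution [Foster and Rakhlin, 2012; Lattimore and Szepesvári, 2019a] or optimise in each round [Lattimore and Szepesvári, 2019c; Lattimore and György, 2021; Di Gennaro et al., 2025]. The first approach has game-dependent constants, while the second gives $O(mk^{3/2}\sqrt{n\log k})$. Balagopalan et al. [2026] obtain an explicit exploration rule, with dependence $mk$, in a stochastic realisable model.

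Further guarantees have needed separate analyses. Tsuchiya et al. [2024] redesign the programme to combine logarithmic stochastic regret with adversarial regret $O(mk^{3/2}\sqrt{n\log n})$. From (2) we recover their stochastic bound and remove the factor $\sqrt{\log n}$. For infinite outcome spaces, Lattimore [2022] determines the regret exponent, leaving subpolynomial factors open. See also Foster et al. [2022].

Running two bandit algorithms against each other is the sparring method for duelling bandits [Ailon et al., 2014], which Zimmert and Seldin [2021] and Saha and Gaillard [2022] combined with Tsallis-INF. Gajane and Urvoy [2015] showed that utility-based duelling bandits are locally observable. Our results give a converse: every locally observable game can simulate duels.

**Approach.** A duel between $a$ and $b$ is a way to estimate $\ell_a-\ell_b$ while losing no more than $(\ell_a+\ell_b)/2$. For neighbouring actions, we show by duality that the absence of a good duel forces large minimax regret. This follows the duality between linear estimation and two-point testing in Juditsky and Nemirovski [2009] and Polyanskiy and Wu [2019]. For other pairs, we spread neighbouring duels along a flow in the neighbourhood graph. That step uses the monotone in-trees and the minimax argument of Lattimore and Szepesvári [2019b,c].

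## 2 Notation and concepts

All measures on $\mathcal X$ are finitely supported, and $\mathcal D$ is the set of probability measures among them. For a signed measure $\mu$ we write $f(\mu)=\sum_x\mu(x)f(x)$, and $\mu^c$ denotes the image of $\mu$ under $\Phi_c$. The simplex over actions is $\mathcal P$, with vertices $e_1,\dots,e_k$. We put $0/0=0$ and $z/0=\infty$ for $z>0$.

**Neighbourhood graph.** Let $Y=\{(\ell_a(\nu))_{a\in[k]}:\nu\in\mathcal D\}$, a bounded convex set, and let $U$ be its relative interior. Interiors below are relative to $U$. The cell of action $a$ is $C_a=\{y\in U:y_a=\min_by_b\}$. The action is Pareto optimal if $\dim C_a=\dim U$. Actions with the same loss function are duplicates, and $\Pi$ contains one Pareto optimal action from each class of duplicates.

The cells of $\Pi$ cover $U$, so the best action in hindsight can be chosen in $\Pi$. At an interior point of $C_a$, only $a$ and its duplicates are optimal. Distinct $a,b\in\Pi$ are neighbours if $\dim(C_a\cap C_b)=\dim U-1$, and $\mathcal E$ is the set of ordered pairs of neighbours. For finite games these are the usual notions.

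**Lemma 1** (Lattimore and Szepesvári, 2019b,c). *For each $y$ in the closure of $Y$ there is a spanning tree of $(\Pi,\mathcal E)$, rooted at a minimiser of $a\mapsto y_a$, on which $y$ does not increase towards the root.*

Appendix A repeats their argument for arbitrary outcome spaces.

**Observability.** For neighbours $a,b$, let $N_{ab}$ be the set of actions whose loss function is a convex combination of $\ell_a$ and $\ell_b$. The game is *locally observable* if, for every $(a,b)\in\mathcal E$, there is a **bounded** function $w$ with
$$\ell_a(x)-\ell_b(x)=\sum_{c\in N_{ab}}w(c,\Phi_c(x))\qquad\text{for all }x. \tag{3}$$
Boundedness is no restriction in finite games. We call the game *non-degenerate* if $N_{ab}=\{a,b\}$ for all neighbours. This holds for finite games without degenerate or duplicate actions. Throughout, $m=\max_a|\Phi_a(\mathcal X)|$.

## 3 Exploration by table

Consider costly matching pennies, the running example of Lattimore and Szepesvári [2019c]. Actions 1 and 2 guess a coin, have zero-one loss and observe nothing. Action 3 loses $1/4$ and reveals the coin.

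Suppose two advisers each propose an action. If they propose 1 and 2, play 3. Otherwise follow one of them at random. On either outcome, the expected loss is at most the average loss of the proposals. Whenever the proposals differ, the coin is seen with probability at least $1/2$. The next definition isolates these two properties.

**Definition 2.** An *$(\varepsilon,V)$-duel* for $(a,b)\in\Pi^2$ consists of $p\in\mathcal P$ and $g:[k]\times\Sigma\to\mathbb R$ such that, for every $x\in\mathcal X$,
$$\sum_cp_c\ell_c(x)\le\frac{\ell_a(x)+\ell_b(x)}2+\varepsilon, \tag{4}$$
$$\Big|\sum_cg(c,\Phi_c(x))-\big(\ell_a(x)-\ell_b(x)\big)\Big|\le\varepsilon, \tag{5}$$
$$\sum_c\frac{g(c,\Phi_c(x))^2}{p_c}\le V. \tag{6}$$
An *$(\varepsilon,V)$-table* lists such a duel $(p^{ab},g^{ab})$ for every pair, with $p^{aa}=e_a$ and $g^{aa}=0$. Duels and tables are *exact* if $\varepsilon=0$ and $V<\infty$.

> **Algorithm 1**
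>
> **input:** a table, and two independently randomised bandit algorithms with arms $\Pi$
>
> **for** $t=1,\dots,n$:
>
> 1. Receive arms $I_t$ and $J_t$ from the two algorithms.
> 2. Play $A_t\sim p^{I_tJ_t}$ and observe $\sigma_t$.
> 3. Compute $Z_t=g^{I_tJ_t}(A_t,\sigma_t)/p^{I_tJ_t}_{A_t}$.
> 4. Report the loss $Z_t$ to the first algorithm and $-Z_t$ to the second.

To define the losses of unplayed arms, draw $A_t^{ab}\sim p^{ab}$ independently for all rounds and pairs. Let $Z_t^{ab}$ be the corresponding estimate, and take $A_t=A_t^{I_tJ_t}$. Put
$$z_t(a)=Z_t^{aJ_t},\qquad z_t'(b)=-Z_t^{I_tb}.$$
Given the past, $z_t$ is independent of $I_t$, and the first algorithm observes exactly $z_t(I_t)$. It therefore faces an ordinary bandit problem with a non-oblivious adversary. By (6), its losses have conditional second moment at most $V$. The same holds for the second algorithm and $z_t'$.

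**Theorem 3.** *Fix $c_1,\dots,c_n\in\Pi$, and let $S=\sum_t(z_t(I_t)-z_t(c_t))$ and $S'=\sum_t(z'_t(J_t)-z'_t(c_t))$. With an $(\varepsilon,V)$-table, Algorithm 1 satisfies*
$$\mathbb E\Big[\sum_{t=1}^n\big(\ell_{A_t}(x_t)-\ell_{c_t}(x_t)\big)\Big]\le\frac{\mathbb E[S]+\mathbb E[S']}2+2\varepsilon n.$$

*Proof.* Since $z_t(I_t)+z'_t(J_t)=0$,
$$\sum_t\big(\ell_{A_t}(x_t)-\ell_{c_t}(x_t)\big)=\frac{S+S'}2+\sum_tM_t, \tag{7}$$
where $M_t=\ell_{A_t}(x_t)-\ell_{c_t}(x_t)+(z_t(c_t)+z_t'(c_t))/2$.

Condition on the past, $x_t$, $I_t$ and $J_t$, and let $L=(\ell_{I_t}(x_t)+\ell_{J_t}(x_t))/2$. By (4), the mean of $\ell_{A_t}(x_t)$ is at most $L+\varepsilon$. By (5), the mean of $(z_t(c_t)+z'_t(c_t))/2$ is at most $\ell_{c_t}(x_t)-L+\varepsilon$. So $M_t$ has mean at most $2\varepsilon$. ∎

**Applications.** It remains to construct tables. The results are as follows.

| Game | Table | Learner | Regret | Ref. |
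|---|---|---|---|---|
| Locally observable, non-degenerate | $(0,8m^2k^2)$ | Tsallis-INF, twice | $O(mk^{3/2}\sqrt n)$, logarithmic on i.i.d. outcomes | Cor. 7 |
| Locally observable, non-degenerate | $(0,8m^2k^2)$ | exponential weights | $9mk\sqrt{n\log k}$ | Thm. 8 |
| Arbitrary | depends on $n$ | Appendix B, twice | $C_\ell\mathfrak R_n^*$ | Thm. 10 |
| Locally observable | exact | any $O(\sqrt n)$ bandit algorithm, twice | $O(\sqrt n)$ | Thm. 13 |

## 4 From neighbours to all pairs

Loss differences add along paths, so distant actions can be compared by staging a duel on a random edge between them. The difficulty is to choose the edge, without knowing the outcome, so that (4) still holds. For $f:\mathcal E\to[0,\infty)$, let $F_c$ be the total weight of the edges entering or leaving $c$, and write $F=(F_c)_{c\in[k]}$.

**Lemma 4.** *For distinct $a,b\in\Pi$ there are $f:\mathcal E\to[0,\infty)$ and $v\in[0,\infty)^k$ such that:*

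- (a) $\sum_{(i,j)\in\mathcal E}f_{ij}(e_i-e_j)=e_a-e_b$.
- (b) $F_c\le2$ *for all $c$, and hence* $\sum f_{ij}\le k$.
- (c) *The vector $\pi=v+F/(4k)$ lies in $\mathcal P$.*
- (d) $\sum_c\pi_c\ell_c(x)\le(\ell_a(x)+\ell_b(x))/2$ *for all $x$.*

*Proof.* The pairs $(f,v)$ satisfying (a)–(c) form a compact convex set. The expression $\langle\pi,y\rangle-(y_a+y_b)/2$ is affine in $(f,v)$ and in $y$. By the minimax theorem, it suffices to make it non-positive for each fixed $y$ in the closure of $Y$.

Take the tree of Lemma 1, with root $a^*$, and let $f$ be the indicator of the tree path from $a$ to $b$. Then (a) and (b) hold, and $F/(4k)$ has total mass $\theta\le1/2$. Put $v=(1-\theta)e_{a^*}$, which gives (c). Each vertex of the path lies between the root and either $a$ or $b$. Therefore
$$\langle\pi,y\rangle\le\theta\max(y_a,y_b)+(1-\theta)\min(y_a,y_b)\le\frac{y_a+y_b}2.\qquad∎$$

For $d$ outcomes, (a)–(d) is a linear programme with $O(k^2)$ non-negative variables and $O(k+d)$ other constraints. It does not involve the signals.

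**Lemma 5.** *If every pair of neighbours has an $(\varepsilon,V)$-duel, then the game has a $(k\varepsilon,2k^2V)$-table.*

*Proof.* Let $(\hat p^{ij},\hat g^{ij})$ be the given duels. For distinct $a,b$, take $(f,v)$ from Lemma 4 and set
$$p^{ab}=v+\frac1{2k}\sum_{(i,j)\in\mathcal E}f_{ij}\,\hat p^{ij},\qquad g^{ab}=\sum_{(i,j)\in\mathcal E}f_{ij}\,\hat g^{ij}. \tag{8}$$
Replacing each $\hat p^{ij}$ by $(e_i+e_j)/2$ turns $p^{ab}$ into $\pi$. So $p^{ab}\in\mathcal P$, and (4) holds with error $\varepsilon/2$ by (b) and (d). By (a) and (b), the error in (5) is at most $k\varepsilon$. Finally, Cauchy–Schwarz gives
$$\frac{g^{ab}(c,\sigma)^2}{p^{ab}_c}\le2k\sum_{(i,j)\in\mathcal E}f_{ij}\frac{\hat g^{ij}(c,\sigma)^2}{\hat p^{ij}_c}\qquad\text{for }\sigma=\Phi_c(x).$$
Summing over $c$ proves (6) with the bound $2k^2V$. ∎

## 5 Locally observable games

In this section the game is non-degenerate and locally observable, and $m<\infty$.

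**Proposition 6.** *There is an exact table such that, for all $a,b,c,\sigma$,*
$$|g^{ab}(c,\sigma)|\le\min\{2m,\ 4mk\,p_c^{ab}\}.$$
*In particular $g^{ab}(c,\sigma)^2\le8m^2k\,p_c^{ab}$, so one may take $V=8m^2k^2$.*

*Proof.* Fix neighbours $i,j$ and a function $w$ as in (3). We first arrange that $|w|\le m$, using the argument of Lattimore and Szepesvári [2019c, Appendix C]. Form the bipartite graph that joins $(i,\Phi_i(x))$ to $(j,\Phi_j(x))$ for each $x$. The function equal to $w$ on the first side and $-w$ on the second changes by at most one across each edge. A component has at most $2m$ vertices, so subtracting a constant on each component brings this function into $[-m,m]$. This preserves (3).

Set $w=0$ elsewhere, and apply (8) with $\hat p^{ij}=(e_i+e_j)/2$ and $\hat g^{ij}=w$. Then $p^{ab}_c\ge F_c/(4k)$ and $|g^{ab}(c,\sigma)|\le mF_c\le2m$. ∎

With this table $|Z_t|\le4mk$. We may therefore report the losses $1/2\pm Z_t/(8mk)$, which lie in $[0,1]$. By the pseudo-regret of an algorithm we mean its largest expected regret against a fixed arm.

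**Corollary 7.** *Suppose both bandit algorithms have pseudo-regret at most $B_n$ against non-oblivious losses in $[0,1]$. Then $\mathbb E[\mathfrak R_n]\le8mkB_n$.*

*With Tsallis-INF this is $O(mk^{3/2}\sqrt n)$. If the outcomes are i.i.d., with a unique optimal action and gaps $\Delta_a$, the same learner has pseudo-regret*
$$O\Big(\sum_{a\in\Pi:\,\Delta_a>0}\frac{m^2k^2\log n}{\Delta_a}\Big).$$

*Proof.* The first claim is Theorem 3 after rescaling. For the others we use Theorem 1 of Zimmert and Seldin [2021], by which Tsallis-INF has pseudo-regret $O(\sqrt{kn})$ against non-oblivious adversaries. It also has pseudo-regret $O(\sum_{a\ne a^*}\log(n)/\delta_a)$ if, in every round, the conditional mean loss of each $a\ne a^*$ exceeds that of $a^*$ by $\delta_a>0$.

For i.i.d. outcomes, $z_t(a)-z_t(a^*)$ has conditional mean $\Delta_a$, whatever $J_t$ is. The same holds for $z'_t$. Apply the second bound with $\delta_a=\Delta_a/(8mk)$, and then Theorem 3. ∎

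**A closed form for the convex programme.** Call $G:[k]\times\Sigma\to\mathbb R^\Pi$ *unbiased* if, for every $x$, the quantity $\sum_cG(c,\Phi_c(x))_a-\ell_a(x)$ does not depend on $a\in\Pi$. Let $\psi(z)=e^{-z}+z-1$. For unbiased $G$ and a distribution $q$ on $\Pi$, the objective of exploration by optimisation is
$$\Lambda_{q,\eta}(p,G)=\sup_x\Bigg[\frac1\eta\sum_c(p_c-q_c)\ell_c(x)+\frac1{\eta^2}\sum_{c,a}p_cq_a\,\psi\Big(\frac{\eta G(c,\Phi_c(x))_a}{p_c}\Big)\Bigg].$$
Suppose exponential weights with learning rate $\eta$ always samples from $p$ and uses the estimate $G(A_t,\sigma_t)/p_{A_t}$, for some pair with objective at most $\Lambda$. Then its expected regret is at most $\log(k)/\eta+\eta n\Lambda$ [Lattimore and Szepesvári, 2019c, Section 3].

**Theorem 8.** *Let $\eta\le1/(4mk)$ and $\gamma=2mk\eta$. With the table of Proposition 6, define*
$$p_c=(1-\gamma)\sum_{a,b}q_aq_b\,p_c^{ab}+\frac\gamma k,\qquad G(c,\sigma)_a=\sum_bq_b\,g^{ab}(c,\sigma). \tag{9}$$
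*Then $G$ is unbiased and $\Lambda_{q,\eta}(p,G)\le17m^2k^2$. For a suitable $\eta$, exponential weights with (9) has expected regret at most $9mk\sqrt{n\log k}$.*

*Proof.* By (5), $\sum_cG(c,\Phi_c(x))_a=\ell_a(x)-\sum_bq_b\ell_b(x)$, so $G$ is unbiased. Averaging (4) over $a,b\sim q$ bounds the first term of the objective by $\gamma/\eta=2mk$.

Next, $\eta|G(c,\sigma)_a|\le2m\eta\le p_c$, so we may use $\psi(z)\le z^2$ for $z\ge-1$. By Jensen's inequality, Proposition 6 and $\gamma\le1/2$,
$$\sum_aq_aG(c,\sigma)_a^2\le\sum_{a,b}q_aq_b\,g^{ab}(c,\sigma)^2\le8m^2k\sum_{a,b}q_aq_b\,p_c^{ab}\le16m^2k\,p_c.$$
The second term is thus at most $16m^2k^2$, and the total is at most $17m^2k^2$.

If $n\ge\log k$, the choice $\eta=\sqrt{\log(k)/(17m^2k^2n)}$ is admissible and gives the regret bound. Otherwise the bound exceeds $n$. ∎

Each round now takes $O(k^2)$ arithmetic operations. Lattimore and Szepesvári [2019c] bound the optimal value by $3m^2k^3$. A tighter summation in their proof would also give order $m^2k^2$, but it gives no formula for $p$ or $G$. The next result, proved in Appendix C, shows that optimising over unbiased estimators cannot improve on (9) by more than a constant in the worst case.

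**Proposition 9.** *Let $k\ge2$, $m\ge8$ and $\kappa=mk/264$. There is a finite non-degenerate locally observable game with $k$ actions and at most $m$ signals per action in which:*

- (a) *Every exact table has $V\ge\kappa^2$.*
- (b) *For $q=(e_1+e_k)/2$ and $\eta\le1/(mk)$, every unbiased $G$ and positive $p\in\mathcal P$ satisfy $\Lambda_{q,\eta}(p,G)\ge\kappa^2/12$.*

## 6 Arbitrary games

We now drop all assumptions on observability and degeneracy. For each pair of neighbours fix $y^{ab}\in C_a\cap C_b$. These points lie in the relative interior of the bounded set $Y$. Hence there is $s\in(0,1)$, depending only on the losses, such that
$$\frac{y^{ab}-sy}{1-s}\in Y\qquad\text{for all }y\in Y\text{ and }(a,b)\in\mathcal E. \tag{10}$$

**Theorem 10.** *For every game and horizon $n$ there is an $(\varepsilon,V)$-table with*
$$\varepsilon=\frac{17k\,\mathfrak R_n^*}{sn},\qquad V=\frac{578k^2(\mathfrak R_n^*)^2}{sn}.$$
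*With this table and two copies of the bandit algorithm in Appendix B, Algorithm 1 satisfies*
$$\mathbb E[\mathfrak R_n]\le\Bigg(\frac{34k}s+145\sqrt{\frac{k^3\log k}s}\Bigg)\mathfrak R_n^*.$$

The proof uses a two-point lower bound in which the learner pays both for time and for information. Let $\Delta_c(\nu)=\ell_c(\nu)-\min_a\ell_a(\nu)$.

**Lemma 11.** *Let $\nu_+,\nu_-\in\mathcal D$ and $\alpha,\beta>0$. Suppose that every action $c$ satisfies*
$$\Delta_c(\nu_+)+\Delta_c(\nu_-)\ge\alpha+\beta D_c,\qquad\text{where}\quad D_c=\sum_\sigma\frac{(\nu_+^c(\sigma)-\nu_-^c(\sigma))^2}{4\min\{\nu_+^c(\sigma),\nu_-^c(\sigma)\}}.$$
*Then $\mathfrak R_n^*\ge\min\{\alpha n,\beta\}/4$.*

*Proof.* Choose one of $\nu_+,\nu_-$ uniformly and draw the outcomes independently from it. Let $\theta_t$ be the posterior probability of $\nu_+$ before round $t$, and put $r_t=\mathbb E[\theta_t(1-\theta_t)]$, so that $r_1=1/4$.

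Given the history and $A_t=c$, Bayes' rule shows that $\theta_{t+1}$ has mean $\theta_t$ and variance
$$\theta_t^2(1-\theta_t)^2\sum_\sigma\frac{(\nu_+^c(\sigma)-\nu_-^c(\sigma))^2}{\theta_t\nu^c_+(\sigma)+(1-\theta_t)\nu_-^c(\sigma)}\le\theta_t(1-\theta_t)D_c.$$
Hence $0\le r_t-r_{t+1}\le\mathbb E[\theta_t(1-\theta_t)D_{A_t}]$. Under the same conditioning, the expected gap of the played action is
$$\theta_t\Delta_c(\nu_+)+(1-\theta_t)\Delta_c(\nu_-)\ge\theta_t(1-\theta_t)(\alpha+\beta D_c).$$
Summing over rounds, the expected regret of any policy is at least
$$\alpha nr_{n+1}+\beta(1/4-r_{n+1})\ge\min\{\alpha n,\beta\}/4.\qquad∎$$

**Lemma 12.** *Let $\varepsilon,V>0$. If some pair of neighbours $(a,b)$ has no $(\varepsilon,V)$-duel, then*
$$\mathfrak R_n^*\ge\frac1{16}\min\Big\{s\varepsilon n,\ \frac V\varepsilon\Big\}.$$

*Proof.* Write $\delta=\ell_a-\ell_b$ and $h_c=\ell_c-(\ell_a+\ell_b)/2$.

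*Step 1: finitely many outcomes suffice.* The space $\mathcal P\times[-\sqrt V,\sqrt V]^{[k]\times\Sigma}$ is compact in the product topology. For each $x$, conditions (4)–(6) define a closed subset of it. These subsets have empty intersection, so the same is true when $x$ ranges over some finite $\mathcal X_0$.

There is no solution for $\mathcal X_0$ outside this space either. Indeed, (6) forces $|g|\le\sqrt V$ at the action–signal pairs produced by $\mathcal X_0$, and the other values of $g$ can be set to zero.

*Step 2: multipliers.* For each $x\in\mathcal X_0$, consider the following four convex functions of $(p,g)$, where $p$ has positive entries:
$$\sum_cp_ch_c(x),\qquad\pm\Big(\delta(x)-\sum_cg(c,\Phi_c(x))\Big),\qquad\frac\varepsilon V\sum_c\frac{g(c,\Phi_c(x))^2}{p_c}.$$
There is no point at which all these functions are below $\varepsilon$. By the separating hyperplane theorem, some convex combination of them is at least $\varepsilon$ everywhere. Its weights, in the order displayed, are non-negative measures $\lambda,u_+,u_-,\mu$ on $\mathcal X_0$ with combined mass one. Put $u=u_+-u_-$. Then, for all $p$ and $g$,
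$$\sum_cp_ch_c(\lambda)+\delta(u)-\sum_{c,\sigma}u^c(\sigma)g(c,\sigma)+\frac\varepsilon V\sum_{c,\sigma}\mu^c(\sigma)\frac{g(c,\sigma)^2}{p_c}\ge\varepsilon. \tag{11}$$

*Step 3: a distribution at which $a$ and $b$ tie.* Choose $\mu'\in\mathcal D$ with $\mu'\ge\mu+u_++u_-$. By (10), there is $\mu''\in\mathcal D$ such that $\rho=s\mu'+(1-s)\mu''$ has loss vector $y^{ab}$. Therefore
$$\mu\le\rho/s,\qquad|u|\le\rho/s,\qquad\delta(\rho)=0,\qquad h_c(\rho)\ge0\ \text{ for all }c.$$
Let $\chi_c=\sum_\sigma u^c(\sigma)^2/\rho^c(\sigma)$. In (11), replace $\mu$ by the larger measure $\rho/s$ and take
$$g(c,\sigma)=\frac{sVp_c}{2\varepsilon}\cdot\frac{u^c(\sigma)}{\rho^c(\sigma)}.$$
Letting $p$ tend to $e_c$ gives
$$h_c(\lambda)+\delta(u)\ge\varepsilon+\frac{sV}{4\varepsilon}\chi_c\qquad\text{for every }c. \tag{12}$$

*Step 4: the two environments.* Put $\bar u=u-u(\mathcal X)\rho$. This measure has total mass zero, and $|\bar u|\le2\rho/s$ and $\delta(\bar u)=\delta(u)$. Define
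$$\nu_0=\frac s8\lambda+\Big(1-\frac s8\lambda(\mathcal X)\Big)\rho,\qquad\nu_\pm=\nu_0\pm\frac s4\bar u.$$
Both $\nu_\pm$ have mass one and satisfy $\nu_\pm\ge(7/8-1/2)\rho\ge\rho/4$. Hence they lie in $\mathcal D$, and
$$D_c\le\frac{s^2}4\sum_\sigma\frac{\bar u^c(\sigma)^2}{\rho^c(\sigma)}=\frac{s^2}4\big(\chi_c-u(\mathcal X)^2\big)\le\frac{s^2}4\chi_c.$$
Now compare $c$ with $b$ under $\nu_+$ and with $a$ under $\nu_-$. By (12),
$$\Delta_c(\nu_+)+\Delta_c(\nu_-)\ge2h_c(\nu_0)+\frac s4\delta(\bar u)\ge\frac s4\big(h_c(\lambda)+\delta(u)\big)\ge\frac{s\varepsilon}4+\frac V{4\varepsilon}D_c.$$
Lemma 11 completes the proof. ∎

*Proof of Theorem 10.* If $|\Pi|=1$, the trivial table has zero regret. Otherwise there are two distributions with no common optimal action, so $R=\mathfrak R_n^*>0$.

Put $\varepsilon_0=17R/(sn)$ and $V_0=17R\varepsilon_0$. Every pair of neighbours has an $(\varepsilon_0,V_0)$-duel, since otherwise Lemma 12 gives $R\ge17R/16$. Lemma 5 then gives the stated table. By Theorem 3 and Lemma 14 in Appendix B,
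$$\mathbb E[\mathfrak R_n]\le2\varepsilon n+6\sqrt{Vkn\log k}. \tag{13}$$
Substituting $\varepsilon$ and $V$ gives the result. ∎

Lattimore and Szepesvári [2019c] ask whether infinite-outcome games have a simple classification. Every regret exponent in $[1/2,1]$ occurs [Lattimore, 2022], but the games with regret $O(\sqrt n)$ keep their familiar description.

**Theorem 13.** *For any game with finitely many actions, the following are equivalent:*

- (a) $\liminf_n\mathfrak R_n^*/\sqrt n<\infty$.
- (b) *The game is locally observable.*
- (c) *The game has an exact table.*
- (d) $\mathfrak R_n^*=O(\sqrt n)$.

*Proof.* Assume (a) and fix neighbours $a,b$. Applying Theorem 10 along a subsequence gives a finite $V$ such that $(\varepsilon,V)$-duels exist for all $\varepsilon>0$. In the compact space of Step 1 above, these duels form nested non-empty closed sets. Hence an exact duel $(p,g)$ exists with $g$ bounded.

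Let $p_c>0$. By (4), $c$ is optimal throughout $C_a\cap C_b$. This set spans the hyperplane $y_a=y_b$ in the affine hull of $Y$, so $y_c-y_a=\alpha(y_b-y_a)$ on that hull, for some $\alpha$. Interior points of $C_a$ and $C_b$ show that $0\le\alpha\le1$. Thus $c\in N_{ab}$. By (6), actions with $p_c=0$ contribute nothing to (5). This proves (b).

Assume (b). The uniform distribution on $N_{ab}$ has loss $\alpha\ell_a+(1-\alpha)\ell_b$ for some $\alpha\in[0,1]$. Mix it equally with $(1-\alpha)e_a+\alpha e_b$, and take $g=w$ on $N_{ab}$ and zero elsewhere. This is an exact duel, so Lemma 5 gives (c).

Finally, (c) implies (d) by (13), and (d) implies (a). ∎

In an exact table, (6) bounds $|Z_t|$ by a constant independent of $n$. So every game in Theorem 13 can be played with bandit algorithms designed for losses in $[0,1]$.

## 7 Discussion

**Two proposals are needed.** Consider a table indexed by a single proposal $a$, with entries $(p^a,g^a)$. Require that the loss is at most $\ell_a+\varepsilon$, that differences between mean estimates are correct to within $\varepsilon$, and that second moments are at most $V$.

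In costly matching pennies, the first requirement forces $p_3^a\le4\varepsilon$ for $a=1,2$. Hence $|g^a(3,\cdot)|\le2\sqrt{V\varepsilon}$. The estimated difference between these two actions then changes by at most $8\sqrt{V\varepsilon}$ between the two outcomes, while the true difference changes by 2. So $8\sqrt{V\varepsilon}\ge2-2\varepsilon$, which makes $\varepsilon n+\sqrt{Vn}=\Omega(n^{2/3})$. Tables of this kind cannot certify the game's $\sqrt n$ rate.

**Other guarantees.** Identity (7) holds on every sample path. For the table of Proposition 6, $M_t$ has non-positive conditional mean and $|M_t|\le4mk+1$, even against an adaptive adversary. By Azuma's inequality and a union bound, high-probability bandit bounds therefore transfer. The extra term is $(4mk+1)\sqrt{2n\log(k/\delta)}$, with extra failure probability $\delta$. Tracking bounds that hold against non-oblivious adversaries also transfer, since Theorem 3 allows a changing comparator.

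**Constants.** The factor in Theorem 10 depends on $s$, and can be large when a tie between neighbours occurs only near the boundary of $Y$. The bounds in Section 5 have no such dependence. Proposition 9 concerns unbiased estimators and is not a lower bound on the minimax regret. Optimising in each round, especially with bias, may still improve the dependence on $k$ and $m$. By Theorem 10, it cannot improve the dependence on $n$.

## A Monotone trees

*Proof of Lemma 1.* Suppose first that $y$ is interior to $C_{a^*}$, and let $a\in\Pi\setminus\{a^*\}$. Choose $z$ in the interior of $C_a$ so that the segment from $z$ to $y$ avoids $C_a\cap C_b$ for every $b\in\Pi\setminus\{a\}$ that is not a neighbour of $a$. These intersections are empty or have codimension at least two, so only finitely many hyperplanes of points $z$ are excluded.

The segment leaves $C_a$ before reaching $y$, at a point of $C_b$ for some neighbour $b$. The difference between coordinates $b$ and $a$ is positive at $z$ and zero at that point. Hence $y_b<y_a$. Making $b$ the parent of $a$ defines the tree.

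A general $y$ is a limit of interior points of cells. There are finitely many rooted trees, so one of them works along a subsequence, and therefore in the limit. ∎

## B Bandits with bounded second moments

The following algorithm combines the influence function of Catoni [2012] with a bonus in the style of Exp3.P [Auer et al., 2002].

**Lemma 14.** *Consider a bandit problem with at most $k$ arms. Suppose that, given the past, the loss vector $z_t$ is independent of the chosen arm $I_t$ and each coordinate has second moment at most $V$. There is an algorithm with pseudo-regret at most $6\sqrt{Vkn\log k}$.*

*Proof.* We may assume that $V=1$ and that there are exactly $k\ge2$ arms. The conditional means $y_{ta}$ of the losses then lie in $[-1,1]$. The claim is trivial if $8n<\log k$. Otherwise put $\eta=\sqrt{\log(k)/(8kn)}\le1$ and $\gamma=k\eta^2/2\le1/2$.

Start with weights $W_{1a}=1$. In round $t$, let $q_t$ be the normalised weights and sample $I_t$ from $P_{ta}=(1-\gamma)q_{ta}+\gamma/k$. Then set
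$$\xi_{ta}=\frac{\eta z_t(a)\mathbf 1\{I_t=a\}}{P_{ta}},\qquad\beta_{ta}=\frac{\eta^2}{2P_{ta}}\le1,\qquad W_{t+1,a}=W_{ta}\,e^{\beta_{ta}}\Big(1-\xi_{ta}+\frac{\xi_{ta}^2}2\Big).$$
Given the past, $\xi_{ta}$ has mean $\eta y_{ta}$, and $\xi_{ta}^2/2$ has mean at most $\beta_{ta}$.

Since $(1-\xi+\xi^2/2)(1+\xi+\xi^2/2)\ge1$, we have $\log(1-\xi+\xi^2/2)\ge-\xi-\xi^2/2$. Thus, for every arm $c$,
$$\mathbb E[\log W_{n+1,c}]\ge-\eta\,\mathbb E\Big[\sum_ty_{tc}\Big].$$
In the other direction, the conditional mean of $W_{t+1,a}/W_{ta}$ is at most
$$(1+2\beta_{ta})(1-\eta y_{ta}+\beta_{ta})\le1-\eta y_{ta}+7\beta_{ta}.$$
As $\sum_aq_{ta}\beta_{ta}\le k\eta^2$ and $\log z\le z-1$, it follows that
$$\mathbb E\Big[\log\sum_aW_{n+1,a}\Big]\le\log k-\eta\,\mathbb E\Big[\sum_t\langle q_t,y_t\rangle\Big]+7nk\eta^2.$$
Also $\langle P_t-q_t,y_t\rangle\le2\gamma\le k\eta$. The pseudo-regret is therefore at most $\log(k)/\eta+8\eta kn\le6\sqrt{kn\log k}$. ∎

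## C A lower bound for unbiased estimators

*Proof of Proposition 9.* Let $M=\lfloor m/4\rfloor-1\ge m/11$. The outcomes are the pairs $(i,j)\in[k-1]\times[2M]$ and five further points $h_0,h_1,t_0,t_1,z$. Subscripts of $h$ and $t$ are read modulo two.

*Signals.* Action $a$ observes:

- the pair $(\operatorname{sign}(i-a),\lceil j/2\rceil)$ on outcome $(i,j)$, if $i\ne a-1$;
- the integer $\lfloor j/2\rfloor$ on $(a-1,j)$, the integer $0$ on $h_a$, and the integer $M$ on $t_a$;
- the name of the outcome on $h_{a+1}$, $t_{a+1}$ and $z$.

It has at most $4M+4\le m$ signals.

*Losses.* Put $\ell_1=1/3$ and $\ell_{a+1}=\ell_a+\delta_a/3$. Here $\delta_a$ vanishes on $h_0,h_1,t_0,t_1$, and
$$\delta_a(z)=-k^{-a},\qquad\delta_a(i,j)=\begin{cases}1/k&i<a,\\ \mathbf 1\{j\text{ odd}\}&i=a,\\0&i>a.\end{cases}$$
Partial sums of the $\delta_a$ lie in $[-1,2]$, so the losses lie in $[0,1]$.

*Cells.* For a positive measure $\nu$ of full support, $k^a\delta_a(\nu)$ is strictly increasing in $a$. So at most two actions are optimal at $\nu$, and they are consecutive. Without the mass at $z$ these numbers are all positive, and that mass is subtracted from each of them. By varying it, any action can be made uniquely optimal. Hence all actions are Pareto optimal, the game is non-degenerate, and only consecutive actions are neighbours.

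*Local observability.* For the pair $(a,a+1)$, define $w$ as follows, with all other values zero:
$$w(a,(0,r))=r,\qquad w(a,t_{a+1})=M,\qquad w(a,z)=\delta_a(z),$$
$$w(a+1,r)=-r\ \text{ for integer signals }r,\qquad w(a+1,(-1,r))=1/k.$$
Since $\lceil j/2\rceil-\lfloor j/2\rfloor=\mathbf 1\{j\text{ odd}\}$, we get $w(a,\Phi_a(x))+w(a+1,\Phi_{a+1}(x))=\delta_a(x)$ on every outcome.

*Every unbiased estimator is large.* Suppose that $\sum_cg(c,\Phi_c(x))=\ell_k(x)-\ell_1(x)$ for all $x$. Sum this identity against the signed measure $u(i,j)=(-1)^{j+1}$. The right side gives $(k-1)M/3$. On the left, outcomes with equal signals cancel in pairs, except for $(c-1,1)$ and $(c-1,2M)$. Hence
$$\sum_{c=2}^k\big(g(c,\Phi_c(h_c))-g(c,\Phi_c(t_c))\big)=\frac{(k-1)M}3.$$
If $\nu$ is uniform on $h_0,h_1,t_0,t_1$, then
$$\sum_x\nu(x)\sum_c|g(c,\Phi_c(x))|\ge\frac{(k-1)M}{12}\ge\kappa. \tag{14}$$
Part (a) follows from (14) and Cauchy–Schwarz.

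For part (b), apply (14) to $g=G_k-G_1$, and bound the supremum in $\Lambda_{q,\eta}$ below by the average under $\nu$. The first term vanishes, because all actions have equal losses on the support of $\nu$. The function $\psi$ satisfies $\psi(z)\ge\psi(|z|)$ and is convex and increasing on $[0,\infty)$. Jensen's inequality therefore gives
$$\Lambda_{q,\eta}(p,G)\ge\frac{\psi(\eta\kappa/2)}{\eta^2}\ge\frac{\kappa^2}{12},$$
where the last step uses $\psi(z)\ge z^2/3$ on $[0,1]$. ∎
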